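\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P_c(\R^d)}
\newcommand{\Pt}{\mathcal P_2(\R^d)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OT}{\operatorname{OT}_{\varepsilon}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Long-Time Error Bounds\\ for the Sinkhorn Wasserstein Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

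\begin{document}
\maketitle

\begin{abstract}
We consider the Wasserstein gradient flow $(q_t)$ of the Sinkhorn divergence with parameter $\varepsilon$ and target $p$. For compactly supported $q_0,p$ on $\R^d$ with $q_0\ll\mathcal L^d$, Feng proved that $W_2^2(q_t,p)$ is asymptotically at most $\varepsilon d$ in time average, and that its limit superior is below $5.012112\,\varepsilon d$. We give a short proof of this theorem, which also lowers the second constant to $4.51$. The main tool is the inequality $(1-1/\theta)\,C\le 2S_\varepsilon+\varepsilon d\log\theta$, $\theta>1$, for the mean squared displacement $C$ of the entropic plan between any two laws in $\Pt$. It follows from Jensen's inequality and the fact that Gaussian convolution is a contraction on $L^2$.
\end{abstract}

\section{Introduction}

Several generative models~\cite{wflow,he,zhu} move a law $q_t$ toward a target $p$ along the Wasserstein gradient flow of the Sinkhorn divergence $S_\varepsilon(\cdot,p)$. One would like to know how close to $p$ this flow eventually comes.

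The convexity theory of~\cite{ags} does not answer the question, because the known displacement convexity constant of $S_\varepsilon(\cdot,p)$ is negative~\cite{ccl}. Feng~\cite{feng} nevertheless bounded the long-time error in terms of $\varepsilon$ and $d$ only, assuming that $q_0$ and $p$ have compact support and that $q_0$ has a density. This paper gives a simpler proof of that theorem. Under the same assumptions we show that
\[
\limsup_{T\to\infty}\frac1T\int_0^TW_2^2(q_t,p)\,dt\le\varepsilon d,
\qquad
\limsup_{t\to\infty}W_2^2(q_t,p)<4.51\,\varepsilon d.
\]
The first bound is Feng's, and the second has $4.51$ in place of $5.012112$.

The simplification comes from four changes.
\begin{enumerate}
\item One duality argument (Theorem~\ref{thm:coercivity}) bounds $W_2$ by $S_\varepsilon$, bounds the displacement of the self-plan, and bounds the second moment along the flow. In~\cite{feng} these need three separate arguments: a coupling built from a noisy observation, a Fourier computation, and a differential equation for the second moment.
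\item The transport cost is compared with the divergence of the velocity at each fixed time, by splitting a conditional second moment into variance and squared mean. No lower bound on the second moment of $q_t$ is needed.
\item The divergence is controlled by Markov's inequality for the Jacobian of the flow map. This replaces the transport equation for densities, the entropy identity, and the truncation of $q_0$.
\item The energy identity is obtained by differentiating a minimum, without displacement semiconvexity or the theory of metric gradient flows.
\end{enumerate}
Since Theorem~\ref{thm:coercivity} is sharper than its counterpart in~\cite{feng}, we can also do without the operator-theoretic estimate of the self-barycentric drift used there.

\subsection{Related work}

The closest work is~\cite{feng}, which contains the only earlier proof that we know of. We keep its overall plan: combine energy dissipation with a bound on the averaged divergence, and then use monotonicity of the energy to pass from averages to individual times. The glued coupling in Lemma~\ref{lem:energy} is taken from \cite[Lemma~6.5]{feng}, and the case $\alpha=\beta$ of inequality~\eqref{eq:heat} appears in Fourier form in the proof of \cite[Proposition~5.2]{feng}. No result of~\cite{feng} is assumed below.

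Feydy et al.~\cite{feydy} proved that the Sinkhorn divergence is positive definite. S\'ejourn\'e et al.~\cite[Proposition~16]{sejourne} bound it below by a kernel norm built from the two self-transport potentials. Lavenant, Luckhardt, and Schmitzer~\cite[Lemma~4.11]{lls} strengthen this by writing $S_\varepsilon$ in terms of a relative entropy, which they test against an arbitrary function. Theorem~\ref{thm:coercivity} uses the same idea. What we add is the choice of a multiple of $\norm{x-y}^2$ as test function, which amounts to widening the Gaussian kernel.

Carlier, Chizat, and Laborde~\cite{ccl} proved that entropic potentials depend in a Lipschitz way on the marginals, and deduced that the flow is well posed on compact convex domains. The corresponding result on $\R^d$ for compactly supported data is due to Han et al.~\cite{wflow}. It is quoted in~\cite{feng}, and we include a brief derivation from the Lipschitz estimate. For Gaussian data with nonsingular initial covariance, Hardion and Lacombe~\cite{hl} showed that the flow converges to the target.

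\section{Notation}

We mostly follow the notation of~\cite{feng}. The sets $\Pt$ and $\Pc$ consist of the probability measures with finite second moment and with compact support, respectively. Lebesgue measure is $\mathcal L^d$, the closed centered ball of radius $R$ is $B_R$, and $\Phi_\#\mu$ is the image of $\mu$ under $\Phi$. We write $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$, and $W_2^2(\mu,\nu)$ for the least value of $\int\norm{x-y}^2d\gamma$ over $\gamma\in\Pi(\mu,\nu)$.

For vector fields, $\langle\cdot,\cdot\rangle_\mu$ and $\norm\cdot_\mu$ are the inner product and norm of $L^2(\mu;\R^d)$, $DF$ is the Jacobian matrix, and $\nabla\cdot F=\tr DF$. Relative entropy is $\KL$ and mutual information is $I(\cdot\,;\cdot)$. Finally, $g_s(x)=(2\pi s)^{-d/2}e^{-\norm x^2/(2s)}$, so that $g_s*g_{s'}=g_{s+s'}$.

\section{Problem setup and main result}

Fix $\varepsilon>0$. For $\mu,\nu\in\Pt$, the entropic cost and the Sinkhorn divergence are
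\begin{align}
\OT(\mu,\nu)&=\min_{\gamma\in\Pi(\mu,\nu)}
\left\{\frac12\int\norm{x-y}^2d\gamma+\varepsilon\KL(\gamma\Vert\mu\otimes\nu)\right\},\label{eq:ot}\\
S_\varepsilon(\mu,\nu)&=\OT(\mu,\nu)-\tfrac12\OT(\mu,\mu)-\tfrac12\OT(\nu,\nu).\notag
\end{align}
We use the standard description of the optimizer, as stated in \cite[Section~1]{nw}. Problem~\eqref{eq:ot} has a unique minimizer $\pi_{\mu,\nu}$, and
\begin{equation}
\frac{d\pi_{\mu,\nu}}{d(\mu\otimes\nu)}(x,y)
=\exp\left(\frac{u(x)+v(y)-\norm{x-y}^2/2}{\varepsilon}\right)
\label{eq:gibbs}
\end{equation}
for potentials $u\in L^1(\mu)$ and $v\in L^1(\nu)$, which are unique up to adding opposite constants. Inserting \eqref{eq:gibbs} in \eqref{eq:ot} gives $\OT(\mu,\nu)=\int u\,d\mu+\int v\,d\nu$. When $\nu=\mu$, uniqueness shows that $\pi_{\mu,\mu}$ is symmetric and that we may take $u=v=:u_\mu$. The quantity we estimate throughout is
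\[
C(\mu,\nu):=\int\norm{x-y}^2\,d\pi_{\mu,\nu}.
\]
It is symmetric in $\mu,\nu$ and satisfies $C(\mu,\nu)\ge W_2^2(\mu,\nu)$.

Now let $\mu,\nu\in\Pc$. By \eqref{eq:gibbs}, the measure $m(dy)=e^{(v(y)-\norm y^2/2)/\varepsilon}\nu(dy)$ is finite, and
\begin{equation}
\pi_{\mu,\nu}(dy\mid x):=\frac{e^{x\cdot y/\varepsilon}\,m(dy)}{\int e^{x\cdot z/\varepsilon}\,m(dz)},
\qquad x\in\R^d,
\label{eq:conditional}
\end{equation}
is an everywhere defined version of the conditional law of $y$ given $x$. The barycentric map, the mean displacement, and the Sinkhorn velocity are
\[
T_{\mu,\nu}(x)=\int y\,\pi_{\mu,\nu}(dy\mid x),\qquad
b_{\mu,\nu}=T_{\mu,\nu}-\id,\qquad
V_{\mu,\nu}=T_{\mu,\nu}-T_{\mu,\mu}=b_{\mu,\nu}-b_{\mu,\mu}.
\]
The flow with target $p\in\Pc$ is governed by
\begin{equation}
\partial_tq_t+\nabla\cdot(q_tV_t)=0,\qquad V_t:=V_{q_t,p}.
\label{eq:flow}
\end{equation}
By a \emph{solution} we mean a weakly continuous curve $(q_t)_{t\ge0}$ of probability measures that satisfies \eqref{eq:flow} in distributions and has uniformly bounded support on each bounded time interval. We fix $R_p$ with $\supp p\subseteq B_{R_p}$.

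\begin{theorem}[Long-time error]\label{thm:main}
Let $d\ge1$, $\varepsilon>0$, and $q_0,p\in\Pc$ with $q_0\ll\mathcal L^d$. Then \eqref{eq:flow} has exactly one solution starting from $q_0$, and this solution satisfies
\begin{gather}
\limsup_{T\to\infty}\frac1T\int_0^TW_2^2(q_t,p)\,dt\le\varepsilon d,\label{eq:average}\\
\limsup_{t\to\infty}W_2^2(q_t,p)\le\frac97\Bigl(2+\log\frac92\Bigr)\varepsilon d<4.51\,\varepsilon d.\label{eq:pointwise}
\end{gather}
\end{theorem}

\begin{remark}[Scope]
This contains \cite[Theorem~3.1]{feng}. The target may be singular, and the density of $q_0$ may have infinite entropy. Like~\cite{feng}, we make no claim that $q_t$ converges.
\end{remark}

\section{Well-posedness and the energy identity}

We begin with the derivative of the barycentric map. The covariance formula is well known; see \cite[Lemma~1]{cp}.

\begin{lemma}\label{lem:jac}
Let $\mu,\nu\in\Pc$ with $\supp\nu\subseteq B_R$. Then $T_{\mu,\nu}$ is smooth and $DT_{\mu,\nu}(x)=\varepsilon^{-1}\Cov\pi_{\mu,\nu}(\cdot\mid x)$. Consequently, on all of $\R^d$,
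\begin{equation}
\norm{T_{\mu,\nu}}\le R,\qquad
0\le\norm{DT_{\mu,\nu}}_{\mathrm{op}}\le\nabla\cdot T_{\mu,\nu}\le R^2/\varepsilon,
\label{eq:bounds}
\end{equation}
and
\begin{equation}
C(\mu,\nu)=\varepsilon\int\nabla\cdot T_{\mu,\nu}\,d\mu+\norm{b_{\mu,\nu}}_\mu^2
\ \ge\ \norm{b_{\mu,\nu}}_\mu^2.
\label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
Since $m$ is finite and compactly supported, we may differentiate the mean of \eqref{eq:conditional} under the integral signs, which gives the covariance formula. A law on $B_R$ has its mean in $B_R$, and its covariance is positive semidefinite with trace at most $R^2$. This proves \eqref{eq:bounds}. For \eqref{eq:split}, integrate the identity
\[
\int\norm{y-x}^2\pi_{\mu,\nu}(dy\mid x)=\tr\Cov\pi_{\mu,\nu}(\cdot\mid x)+\norm{b_{\mu,\nu}(x)}^2
\]
against $\mu$.
\end{proof}

The next proof uses two published results, which are needed only to construct the flow.
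\begin{itemize}
\item[(a)] For each $R$ there is $L=L(R,\varepsilon,d)$ such that, for all probability measures $\mu,\nu,\mu',\nu'$ on $B_R$,
\[
\norm{T_{\mu,\nu}-T_{\mu',\nu'}}_{C^1(B_R)}\le L\bigl(W_2(\mu,\mu')+W_2(\nu,\nu')\bigr).
\]
This is \cite[Theorem~1.1]{ccl} with $k=2$, because $T_{\mu,\nu}=\id-\nabla u$ for the canonical extension of the potential $u$.
\item[(b)] Let a Borel vector field be bounded and Lipschitz in space, uniformly for $t\in[0,T]$. Then every weakly continuous curve of probability measures solving the associated linear continuity equation is the image of its initial value under the flow of that field \cite[Proposition~8.1.8]{ags}.
\end{itemize}

\begin{proposition}[Well-posedness]\label{prop:flow}
For $q_0,p\in\Pc$, equation \eqref{eq:flow} has exactly one solution starting from $q_0$. It is given by $q_t=(\Phi_t)_\#q_0$, where the $\Phi_t$ are $C^1$ diffeomorphisms of $\R^d$ with $\Phi_0=\id$, $\partial_t\Phi_t=V_t\circ\Phi_t$, and
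\begin{equation}
\log\det D\Phi_T(a)=\int_0^T(\nabla\cdot V_t)(\Phi_t(a))\,dt.
\label{eq:liouville}
\end{equation}
\end{proposition}

\begin{proof}
We argue along characteristics, as is classical for mean-field equations~\cite{dobrushin}. Let $\mathcal E$ be the Banach space of continuous maps $\supp q_0\to\R^d$, and define $F:\mathcal E\to\mathcal E$ by $F(\Psi)=V_{\Psi_\#q_0,\,p}\circ\Psi$. Since $W_2(\Psi_\#q_0,\Psi'_\#q_0)\le\norm{\Psi-\Psi'}_\infty$, (a) and \eqref{eq:bounds} show that $F$ is Lipschitz on bounded sets and that $\norm{F(\Psi)}_\infty\le R_p+\norm\Psi_\infty$. By the Picard--Lindel\"of theorem, the equation $\dot\Psi_t=F(\Psi_t)$, $\Psi_0=\id$, has a unique global solution. By the chain rule, $(\Psi_t)_\#q_0$ solves \eqref{eq:flow}.

Conversely, let $(q_t)$ be any solution. It is $W_2$-continuous, so $V_t(x)$ and $DV_t(x)$ are continuous in $(t,x)$ by (a). They are bounded on each $[0,T]\times\R^d$ by \eqref{eq:bounds}. Hence $V_t$ generates a flow of $C^1$ diffeomorphisms $\Phi_t$, for which \eqref{eq:liouville} is Liouville's formula. By (b), $q_t=(\Phi_t)_\#q_0$. The restriction of $\Phi_t$ to $\supp q_0$ therefore solves the same equation in $\mathcal E$ as $\Psi_t$, and so equals $\Psi_t$.
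\end{proof}

\begin{lemma}[Energy identity]\label{lem:dissipation}
For every $T\ge0$,
\begin{equation}
S_\varepsilon(q_T,p)+\int_0^T\norm{V_t}_{q_t}^2\,dt=S_\varepsilon(q_0,p).
\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
Pushing forward by $(a,y)\mapsto(\Phi_t(a),y)$ is a bijection from $\Pi(q_0,p)$ to $\Pi(q_t,p)$ that preserves the entropy term in \eqref{eq:ot}. Thus
\[
\OT(q_t,p)=\min_\gamma G_\gamma(t),\qquad
G_\gamma(t):=\frac12\int\norm{\Phi_t(a)-y}^2d\gamma+\varepsilon\KL(\gamma\Vert q_0\otimes p),
\]
where $\gamma$ ranges over the elements of $\Pi(q_0,p)$ with finite entropy term. The functions $G_\gamma$ are $C^1$, with derivatives bounded on $[0,T]$ uniformly in $\gamma$, so their minimum is Lipschitz on $[0,T]$. At an interior time where the minimum is differentiable, a minimizing $G_\gamma$ touches it from above and hence has the same derivative. For almost every $t$ this gives
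\[
\frac d{dt}\OT(q_t,p)=\int(x-y)\cdot V_t(x)\,d\pi_{q_t,p}=-\langle b_{q_t,p},V_t\rangle_{q_t}.
\]
The same argument with both coordinates moved by $\Phi_t$, and the symmetry of $\pi_{q_t,q_t}$, give
\[
\frac d{dt}\OT(q_t,q_t)=\int(x-y)\cdot\bigl(V_t(x)-V_t(y)\bigr)\,d\pi_{q_t,q_t}=-2\langle b_{q_t,q_t},V_t\rangle_{q_t}.
\]
So the Lipschitz function $t\mapsto S_\varepsilon(q_t,p)$ has derivative $-\norm{V_t}_{q_t}^2$ almost everywhere on $[0,T]$.
\end{proof}

\section{A transport bound via the Sinkhorn divergence}

The following inequality does not involve the flow. It sharpens \cite[Theorem~6.4]{feng}, which has $\log(2\theta)$ in place of $\log\theta$. Because our error term vanishes at $\theta=1$, the inequality also contains the self-plan estimate.

\begin{theorem}\label{thm:coercivity}
For all $\mu,\nu\in\Pt$ and $\theta>1$,
\begin{equation}
\Bigl(1-\frac1\theta\Bigr)C(\mu,\nu)\le2S_\varepsilon(\mu,\nu)+\varepsilon d\log\theta.
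\label{eq:coercivity}
\end{equation}
In particular,
\begin{equation}
S_\varepsilon(\mu,\nu)\ge0\qquad\text{and}\qquad C(\mu,\mu)\le\varepsilon d.
\label{eq:self}
\end{equation}
\end{theorem}

\begin{proof}
Define the $\sigma$-finite measures $\alpha=(2\pi\varepsilon)^{d/4}e^{u_\mu/\varepsilon}\mu$ and $\beta=(2\pi\varepsilon)^{d/4}e^{u_\nu/\varepsilon}\nu$. By \eqref{eq:gibbs}, $g_\varepsilon(x-y)\alpha(dx)\alpha(dy)$ is the probability measure $\pi_{\mu,\mu}$. Tonelli's theorem then gives
\[
\norm{g_{\varepsilon/2}*\alpha}_{L^2(\R^d)}^2=\iint g_\varepsilon(x-y)\,\alpha(dx)\alpha(dy)=1,
\]
and likewise for $\beta$. Convolution with a probability density does not increase the $L^2$ norm, so by Tonelli's theorem and Cauchy--Schwarz,
\begin{equation}
\iint g_{\theta\varepsilon}(x-y)\,\alpha(dx)\beta(dy)
=\bigl\langle g_{\varepsilon/2}*\alpha,\ g_{(\theta-1)\varepsilon}*g_{\varepsilon/2}*\beta\bigr\rangle_{L^2(\R^d)}\le1.
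\label{eq:heat}
\end{equation}
Equivalently, $h(x,y):=u_\mu(x)+u_\nu(y)-\norm{x-y}^2/(2\theta)$ satisfies $\int e^{h/\varepsilon}\,d(\mu\otimes\nu)\le\theta^{d/2}$. Let $\rho$ be the density \eqref{eq:gibbs} of $\pi_{\mu,\nu}$. By Jensen's inequality,
\[
\int h\,d\pi_{\mu,\nu}-\varepsilon\int\log\rho\,d\pi_{\mu,\nu}
\le\varepsilon\log\int\frac{e^{h/\varepsilon}}{\rho}\,d\pi_{\mu,\nu}
\le\frac{\varepsilon d}2\log\theta.
\]
The left side equals
\[
\Bigl[\tfrac12\OT(\mu,\mu)+\tfrac12\OT(\nu,\nu)-\tfrac1{2\theta}C(\mu,\nu)\Bigr]
-\Bigl[\OT(\mu,\nu)-\tfrac12C(\mu,\nu)\Bigr],
\]
which proves \eqref{eq:coercivity}. Letting $\theta\downarrow1$ gives $S_\varepsilon\ge0$. For the second part of \eqref{eq:self}, take $\nu=\mu$, divide by $1-1/\theta$, and let $\theta\downarrow1$.
\end{proof}

\section{Main proof and lemmas}

From now on the assumptions of Theorem~\ref{thm:main} are in force. By \eqref{eq:energy} and \eqref{eq:self}, $S_\varepsilon(q_t,p)$ decreases to a limit $S_\infty\ge0$, and $\int_0^\infty\norm{V_t}_{q_t}^2dt<\infty$. With Cauchy--Schwarz, this gives
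\begin{equation}
\lim_{T\to\infty}\frac1T\int_0^T\bigl(\norm{V_t}_{q_t}+\norm{V_t}_{q_t}^2\bigr)\,dt=0.
\label{eq:slow}
\end{equation}
Moreover, \eqref{eq:coercivity} with $\theta=2$ gives $W_2^2(q_t,p)\le4S_\varepsilon(q_0,p)+2\varepsilon d\log2$ for all $t$. Hence
\[
M:=\sup_{t\ge0}\int\norm x^2\,dq_t<\infty.
\]

\subsection{Volume growth and the time-averaged bound}

A positive average divergence would expand volumes exponentially fast, and the moment bound leaves no room for this. The next lemma is the only place where we use $q_0\ll\mathcal L^d$.

\begin{lemma}\label{lem:div}
We have $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int\nabla\cdot V_t\,dq_t\,dt\le0$.
\end{lemma}

\begin{proof}
Put $\ell_T=\log\det D\Phi_T-\norm{\Phi_T}^2$ and $A_T=\{\ell_T>\sqrt T\}\subseteq\R^d$. The change of variables $x=\Phi_T(a)$ gives
\[
\int_{\R^d}e^{\ell_T(a)}\,da=\int_{\R^d}e^{-\norm x^2}dx=:\kappa.
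\]
By Markov's inequality, $\mathcal L^d(A_T)\le\kappa e^{-\sqrt T}$. Since $q_0$ has an integrable density, $q_0(A_T)\to0$.

By \eqref{eq:bounds}, $\nabla\cdot V_t\le\nabla\cdot T_{q_t,p}\le R_p^2/\varepsilon$, so \eqref{eq:liouville} gives $\ell_T\le TR_p^2/\varepsilon$ everywhere. Integrating \eqref{eq:liouville} against $q_0$ and treating $A_T$ and its complement separately, we find
\[
\frac1T\int_0^T\!\!\int\nabla\cdot V_t\,dq_t\,dt
=\frac1T\int\ell_T\,dq_0+\frac1T\int\norm x^2dq_T
\le\frac{R_p^2}{\varepsilon}\,q_0(A_T)+\frac1{\sqrt T}+\frac MT.
\]
The right side tends to zero.
\end{proof}

\begin{proposition}[Time-averaged bound]\label{prop:average}
We have $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^TC(q_t,p)\,dt\le\varepsilon d$.
\end{proposition}

\begin{proof}
Subtract the identity \eqref{eq:split} for $(q_t,q_t)$ from the one for $(q_t,p)$. Since $b_{q_t,p}=b_{q_t,q_t}+V_t$,
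\[
C(q_t,p)=C(q_t,q_t)+\varepsilon\int\nabla\cdot V_t\,dq_t+2\langle b_{q_t,q_t},V_t\rangle_{q_t}+\norm{V_t}_{q_t}^2.
\]
By \eqref{eq:split} and \eqref{eq:self}, $\norm{b_{q_t,q_t}}_{q_t}^2\le C(q_t,q_t)\le\varepsilon d$. Therefore
\[
C(q_t,p)\le\varepsilon d+\varepsilon\int\nabla\cdot V_t\,dq_t+2\sqrt{\varepsilon d}\,\norm{V_t}_{q_t}+\norm{V_t}_{q_t}^2.
\]
Average over $[0,T]$ and apply Lemma~\ref{lem:div} and \eqref{eq:slow}.
\end{proof}

\subsection{The limiting energy and the asymptotic bound}

To bound $S_\infty$ we need an inequality in the direction opposite to \eqref{eq:coercivity}.

\begin{lemma}\label{lem:energy}
For all $\mu,\nu\in\Pc$,
\[
4S_\varepsilon(\mu,\nu)\le3C(\mu,\nu)+\varepsilon d+\norm{V_{\mu,\nu}}_\mu^2.
\]
\end{lemma}

\begin{proof}
Let $(X,Y)\sim\pi_{\mu,\nu}$ and $(X,Z)\sim\pi_{\mu,\mu}$, with $Y$ and $Z$ conditionally independent given $X$. The law of $(Z,Y)$ belongs to $\Pi(\mu,\nu)$, and $I(Z;Y)\le I(Z;X)$ by the data-processing inequality~\cite{ct}. Using this law as a competitor in \eqref{eq:ot} gives
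\[
2\OT(\mu,\nu)-2\OT(\mu,\mu)\le\E\norm{Y-Z}^2-\E\norm{Z-X}^2
=C(\mu,\nu)-2\langle b_{\mu,\nu},b_{\mu,\mu}\rangle_\mu.
\]
For the equality, write $Y-Z=(Y-X)-(Z-X)$, expand the square, and condition on $X$. Adding the same inequality with $\mu$ and $\nu$ exchanged, we obtain
\[
4S_\varepsilon(\mu,\nu)\le2C(\mu,\nu)-2\langle b_{\mu,\nu},b_{\mu,\mu}\rangle_\mu-2\langle b_{\nu,\mu},b_{\nu,\nu}\rangle_\nu.
\]
It remains to observe that
\begin{align*}
-2\langle b_{\mu,\nu},b_{\mu,\mu}\rangle_\mu&\le\norm{b_{\mu,\nu}-b_{\mu,\mu}}_\mu^2=\norm{V_{\mu,\nu}}_\mu^2,\\
-2\langle b_{\nu,\mu},b_{\nu,\nu}\rangle_\nu&\le\norm{b_{\nu,\mu}}_\nu^2+\norm{b_{\nu,\nu}}_\nu^2\le C(\mu,\nu)+\varepsilon d,
\end{align*}
where the last step uses \eqref{eq:split} and \eqref{eq:self}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:flow} gives existence and uniqueness. Since $W_2^2\le C$, Proposition~\ref{prop:average} gives \eqref{eq:average}. By Lemma~\ref{lem:energy}, for every $t$,
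\[
4S_\infty\le4S_\varepsilon(q_t,p)\le3C(q_t,p)+\varepsilon d+\norm{V_t}_{q_t}^2.
\]
Averaging in time and using Proposition~\ref{prop:average} and \eqref{eq:slow}, we get $S_\infty\le\varepsilon d$. Theorem~\ref{thm:coercivity} now yields, for every $\theta>1$,
\[
\limsup_{t\to\infty}W_2^2(q_t,p)\le\frac\theta{\theta-1}\bigl(2S_\infty+\varepsilon d\log\theta\bigr)
\le\frac\theta{\theta-1}(2+\log\theta)\,\varepsilon d.
\]
Taking $\theta=9/2$ gives the constant $\frac97(2+\log\frac92)=4.5052\ldots$ and proves \eqref{eq:pointwise}.
\end{proof}

\section{Conclusion}

Feng's bounds follow from the energy identity, a volume estimate for the flow map, and a two-sided comparison between the Sinkhorn divergence and the mean squared displacement of the entropic plan. The argument does not decide whether the constant in \eqref{eq:pointwise} can be lowered to $1$, or whether an initial density forces $q_t$ to converge to $p$.

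\end{document}
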